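# How Rare Can a Bad Cascade Be with Non-myopic Agents?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Bistritz, Heydaribeni and Anastasopoulos, in which $N$ players are called repeatedly in random order and may buy a product of unknown quality or wait. For binary symmetric signals and sufficiently patient players, those authors found an equilibrium in which everyone buys a bad product with probability exponentially small in $N$. We ask how large the exponent can be, for any finite signal alphabet with full support.

We define an exponent $E^*$ by a convex program and show that this probability is at least $\exp(-NE^*-O(N^{4/5}))$ in every equilibrium, uniformly over discount factors $0<\delta<1$. At $\delta=1$ the bound holds for every equilibrium that is monotone in the signal. Under a hazard-ratio condition on the signals, a pure equilibrium attains $E^*$ at $\delta=1$. If the signal has at most three values, it also does so for $\delta<1$ close enough to one, depending on $N$.

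For binary signals, $E^*$ equals the Chernoff information $C$, the exponent obtained when all signals are made public. In general $C\le E^*\le 2C$, and the factor 2 is best possible already with three signal values. Thus, on the exponential scale, these equilibria can come arbitrarily close to squaring the full-information probability of adopting a bad product, and can do no better.

## I. Introduction

A buyer who is unsure about a new product can learn from the choices of other buyers. If each buyer gets a single opportunity and private signals are bounded, a whole population may end up buying a bad product, with a probability that does not vanish as the population grows [2], [3].

Bistritz, Heydaribeni and Anastasopoulos [1] gave the buyers repeated opportunities. Each of their $N$ players holds a binary signal that is wrong with probability $p$. For a discount factor close enough to one, they exhibit a perfect Bayesian equilibrium (PBE) in which all players buy a bad product with probability at most $e^{-N(1-2p)^2/4}$ [1, Theorem 8]. It is natural to guess that no equilibrium can beat a market in which all signals are announced at the start. We show that, in the exponent, this guess is right for binary signals. It fails as soon as each player of [1] receives two signals instead of one.

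Strategic delay has a long literature. Chamley and Gale [4] showed that large economies of patient players err by underinvesting. Symmetric equilibria with richer signals are studied in [5], [6], and networks in [7]. Exact equilibrium exponents have been studied for agents who receive a fresh signal every period [8], [9]. There the exponent is in time, and equilibrium falls short of pooling. In distributed detection, ordered transmissions reproduce the full-information decision with fewer messages [10]. To our knowledge, the optimal exponent in the population size has not been determined for the game of [1].

Our first contribution is a lower bound on the probability of a bad cascade (Theorem 2). For $0<\delta<1$ it covers every equilibrium, including mixed, asymmetric and history-dependent ones. For $\delta=1$ it covers the monotone equilibria, which include all those considered in [1]. Its exponent $E^*$ lies between the Chernoff information and twice the Bhattacharyya distance (Theorem 1).

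Our second contribution is a pure equilibrium that attains $E^*$ for *regular* signals (Theorem 3). It exists at $\delta=1$, and for $\delta$ near one when there are at most three signal values. The construction extends the binary equilibria of [1, Theorem 4] and the incentive argument of [1, Lemma 3].

Finally, we evaluate $E^*$ for symmetric three-valued signals and show that it can be arbitrarily close to twice the Chernoff information (Theorem 4). The gain is one-sided. As in [1], our equilibrium fails to adopt a good product unanimously with probability bounded away from zero.

Section II gives the model and Section III defines the exponent. Sections IV and V contain the lower bound and the equilibrium. Examples follow in Section VI and conclusions in Section VII. The longer proofs are in the Appendices.

### A. Notation

Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy and $d(\cdot\|\cdot)$ for its binary version. The logarithmic mean is
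$$L(a,b)=\frac{a-b}{\log a-\log b}=\int_0^1a^sb^{1-s}\,ds .$$
It is increasing, concave and homogeneous of degree one, and hence superadditive. Constants in $O(\cdot)$ depend only on the signal distribution.

## II. Problem Formulation

The quality $V$ is uniform on $\{-1,1\}$. Given $V=\pm1$, the signals $X^1,\dots,X^N$ are independent with law $Q_\pm$, which has full support on $\{1,\dots,K\}$, $K\ge2$. We call a player's signal her type. Smaller types are better news:
$$\ell_x=\log\frac{Q_+(x)}{Q_-(x)},\qquad \ell_1>\dots>\ell_K,\qquad \Lambda=\ell_1-\ell_K .$$

At each turn $t=0,1,\dots$ one player is called, uniformly and independently. If she has not yet bought, she buys or waits. Calls and actions are public. Buying at turn $t$ pays $\delta^tV$, where $0<\delta\le1$, and never buying pays zero. The model of [1] is the case $Q_+=(1-p,p)$, $Q_-=(p,1-p)$.

An equilibrium is a PBE in behavior strategies. We write $\mathbb P_\pm$ for the law of play given $V=\pm1$.

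**Definition 1.** The *probability of a bad cascade* is $\alpha=\mathbb P_-(\text{all players buy})$.

This definition refers to the outcome. The $\delta=1$ equilibrium of [1, Theorem 7] avoids bad cascades in a different sense: nobody buys without having revealed her signal. It still has $\alpha>0$.

**Definition 2.** An equilibrium is *monotone* if the following holds at every history of positive probability, among the types of the called player that are still possible. If a type buys with positive probability, then every smaller type buys with probability one.

Beliefs factor as in [1, Lemma 2]. At a history of positive probability, let $w^n(x)$ be the probability that type $x$ of player $n$ takes her observed actions. Given the history and $V=\pm1$, the signals are independent with laws $P^n_\pm\propto Q_\pm w^n$. The public log-likelihood ratio is
$$y=\sum_ny^n,\qquad y^n=\log\frac{\sum_xQ_+(x)w^n(x)}{\sum_xQ_-(x)w^n(x)}\in[\ell_K,\ell_1].$$
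A turn changes only the term of the called player. Each $e^{-y^n_t}$ is a bounded $\mathbb P_+$-martingale. The limit $y_\infty$ exists and is the log-likelihood ratio of the entire public history.

## III. The Cascade Exponent

An *ordered experiment* is a pair $P=(P_+,P_-)$ of full-support laws on some $\{1,\dots,k\}$ with $P_+(x)/P_-(x)$ nonincreasing. Its *censored log-likelihood ratios* are
$$c_j(x)=\begin{cases}\log\dfrac{P_+(x)}{P_-(x)},&x\le j,\\[2mm] \log\dfrac{P_+(X>j)}{P_-(X>j)},&x>j,\end{cases}\qquad j=0,\dots,k-1 .$$
Thus $c_j$ is the evidence a player has supplied once types $1,\dots,j$ have had their turns to buy. Each $c_j$ is nonincreasing in $x$, and $c_0=0$.

**Definition 3.** For $b\ge0$, let
$$A(P,b)=\min\{D(R\|P_-):\ \mathbb E_Rc_j\ge-b\ \text{ for } j=1,\dots,k-1\},\tag{1}$$
where $R$ ranges over laws on $\{1,\dots,k\}$. The *cascade exponent* is $E^*=A(Q,0)$.

The choice $R=P_+$ is always feasible. The exponent $E^*$ is the least cost of an empirical signal distribution that makes a bad product look good at every stage of disclosure.

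**Lemma 1.** *The minimizer in (1) has full support. There are $\mu_j\ge0$ with $\sum_j\mu_j\le1$ such that*
$$A(P,b)=-b\sum_j\mu_j-\log\mathbb E_{P_-}e^{\sum_j\mu_jc_j}.\tag{2}$$
*For every other $\mu\ge0$ the right side is at most $A(P,b)$. Consequently,*
$$A(P,b)\le A(P,b+\Delta)+\Delta\qquad\text{for all }\Delta\ge0.\tag{3}$$

*Proof:* See Appendix A. ∎

The Chernoff information and the Bhattacharyya distance are
$$C=-\min_{0\le s\le1}\log\sum_xQ_+(x)^sQ_-(x)^{1-s},\qquad B=-\log\sum_x\sqrt{Q_+(x)Q_-(x)}\le C .$$
We use two standard facts [11, Ch. 11]. First, $C=\min\{D(R\|Q_-):\mathbb E_R\ell\ge0\}$, and the unique minimizer is $R_C\propto Q_+^sQ_-^{1-s}$ with the optimal $s$. Second, under $V=-1$ the sum $\sum_n\ell_{X^n}$ is positive with probability $e^{-NC+o(N)}$, and the same holds with "nonnegative". So if all signals were public, we would have $\alpha=e^{-NC+o(N)}$.

**Theorem 1.** *We have $C\le E^*\le2B\le2C$. Moreover, $E^*=C$ if and only if $\mathbb E_{R_C}c_j\ge0$ for all $j$. In particular, $E^*=C$ when $K=2$.*

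*Proof:* Since $c_{K-1}=\ell$, the last constraint in (1) alone gives the value $C$. This proves the first inequality and the equality criterion.

Now take $R\propto\sqrt{Q_+Q_-}$, for which $D(R\|Q_-)+D(R\|Q_+)=2B$. Let a superscript $(j)$ denote merging all types above $j$. By data processing,
$$\mathbb E_Rc_j=D(R^{(j)}\|Q_-^{(j)})-D(R^{(j)}\|Q_+^{(j)})\ge-D(R\|Q_+).$$
Hence $A(Q,\Delta)\le D(R\|Q_-)$ for $\Delta=D(R\|Q_+)$, and (3) gives $E^*\le2B$. ∎

## IV. A Lower Bound on the Probability of a Bad Cascade

We need only three consequences of equilibrium. The first is the usual threshold property; compare [5], [7].

**Lemma 2.** *Let $\kappa>0$ be the total variation distance between $Q_+$ and $Q_-$.*

*(a) If $\delta<1$, every equilibrium is monotone.*

*(b) In every equilibrium, almost surely, $y_\infty>0$ implies that all players buy.*

*(c) In every equilibrium, $\mathbb P_+(y_\infty>0)\ge\kappa$.*

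*Proof:* See Appendix B. ∎

It would be natural to change the law of the signals to the minimizer of (1). That is not enough. An equilibrium may split a type by mixing, or pool several types, and it may choose between these according to the history. Pooling can turn favorable evidence into unfavorable evidence. We therefore change the law of the *actions*, one turn at a time. Each player carries a credit $b$ of favorable evidence that she has already supplied and may later take back.

**Lemma 3.** *Let $P$ be an ordered experiment whose log-likelihood ratios are strictly decreasing and differ by at most $\Lambda$. Let a monotone rule buy with probability $u\in(0,1)$ under $P_+$ and $v$ under $P_-$. Let $P'$ be the experiment conditioned on waiting. For every $b\in[0,\Lambda]$ there are $m\in(0,1)$ and $b'\in[0,\Lambda]$ such that*
$$m\log\frac uv+(1-m)\log\frac{1-u}{1-v}+b\ge(1-m)b',\tag{4}$$
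$$d(m\|v)+(1-m)A(P',b')\le A(P,b).\tag{5}$$

*Proof:* See Appendix C. ∎

**Theorem 2.** *For every $N$, every $0<\delta<1$ and every equilibrium,*
$$\alpha\ge\exp\!\big(-NE^*-O(N^{4/5})\big).$$
*The same bound holds for every monotone equilibrium at $\delta=1$.*

*Proof:* See Appendix D. ∎

Together with Theorem 1, this gives $\alpha\ge e^{-2NC-o(N)}$ for all these equilibria, however $\delta$ depends on $N$.

## V. An Equilibrium That Attains the Bound

Define
$$\lambda_k=\log\frac{Q_+(X\ge k)}{Q_-(X\ge k)},\qquad g_k=\ell_k-\lambda_k,\qquad \sigma_k=\ell_k-\lambda_{k+1}\quad(k<K).$$
Then $g_k>0$ for $k<K$, $g_K=0$, and $\sigma_{K-1}=\ell_{K-1}-\ell_K$.

**Definition 4.** The signals are *regular* if $g_k$ and $\sigma_k$ are both nonincreasing in $k$.

Consider the hazard rates $Q_\pm(k)/Q_\pm(X\ge k)$. Their ratio is $e^{g_k}$ and their odds ratio is $e^{\sigma_k}$. Monotone hazard ratios also appear in one-shot social learning [12]. All binary signals, all symmetric three-valued signals and all truncated geometric signals are regular.

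The public state lists who has bought and gives each player a *record*. This is an interval of types that the others believe contains her signal. Let $y^n$ be the log-likelihood ratio of the record, and let $y=\sum_ny^n$. A *remaining* player, one who has not bought, has a record $\{k^n,\dots,K\}$. We call $k^n$ her *level*; it starts at 1. Let $k$ be the least level of a remaining player, and define the *floor*
$$f=\sum_{n\text{ has bought}}y^n+\ell_K\cdot\#\{\text{remaining players}\}\le y .$$

When a remaining player $n$ of type $x$ is called, she acts as follows.

- **Main phase** ($f<-\sigma_{K-1}$). She is *polled* if $k^n=k$ and $y+g_k\ge0$.
  - If polled, she buys if and only if $x\le k$. A purchase sets her record to $\{k\}$. A refusal raises her level to $k+1$.
  - If not polled, she buys if and only if $x<k^n$, which requires an earlier deviation. Her record is unchanged whatever she does.
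- **Final phase** ($f\ge-\sigma_{K-1}$). Types $x<K$ buy, and type $K$ buys if and only if $f\ge0$.
  - If $f<0$ and $k^n<K$, a purchase sets her record to $\{k^n,\dots,K-1\}$ and a refusal sets it to $\{K\}$.
  - Otherwise her record is unchanged.

Player $n$ believes that, given $V$, the other signals are independent with law $Q_\pm$ conditioned on their records. Her log-odds on $V=1$ are $z=y-y^n+\ell_x$. These beliefs follow Bayes' rule whenever it applies. As in [1], unexpected actions cause no update.

The following facts hold at every history. A refusal leaves $f$ unchanged and a purchase cannot lower it, so the final phase is permanent. Nobody is polled at level $K$, since then $y+g_K=f<0$. The state changes only finitely often. A remaining player has
$$z\ge f+\ell_x-\ell_K.\tag{6}$$

**Lemma 4.** *Let the signals be regular. Then $y\ge-\sigma_1$ at every history. Fix any history and a remaining player, and suppose that she waits forever while the others follow the profile. Under her beliefs:*

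*(a) If the profile tells her to buy at some turn, then $z\ge0$ from that turn on.*

*(b) If it never does, then almost surely $z$ is eventually constant and negative.*

*Proof:* In the main phase all levels lie in $\{k,k+1\}$. The value $y$ falls only when a polled player refuses, and it then becomes $y+g_k-\sigma_k\ge-\sigma_k$. Levels also change only at such refusals. Since $\sigma$ is nonincreasing, throughout the main phase $y\ge-\sigma_1$ and
$$y+\sigma_{k^n-1}\ge0\qquad\text{for every remaining }n\text{ with }k^n\ge2.\tag{7}$$
In the final phase, $y\ge f\ge-\sigma_1$.

(a) Her own action does not affect $z$. Suppose she is told to buy in the main phase. After refusing she has $x<k^n$ forever. While the main phase lasts, (7) gives $z\ge y+\sigma_{k^n-1}\ge0$. In the final phase, (6) gives $z\ge0$ for every $x<K$. It also does so for $x=K$ once $f\ge0$.

(b) Consider the state after its last change. Every player is called again almost surely.

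If this state is in the main phase, nobody can be polled, so $y+g_k<0$. She is not told to buy, so $x\ge k^n$. Hence $z\le y+g_{k^n}\le y+g_k<0$.

If it is in the final phase, then $x=K$ and $f<0$. All remaining players have level $K$, since otherwise a call would change the state. Hence $z=f<0$. ∎

A player who refuses when she should buy is taken for a worse type. She then stays more optimistic than the public by at least as much as the public belief can ever fall below zero. Waiting therefore gains her nothing.

**Theorem 3.** *Let the signals be regular.*

*(a) The profile is a PBE for $\delta=1$.*

*(b) If $K\le3$, there is $\delta_N<1$ such that it is a PBE for all $\delta\in[\delta_N,1]$.*

*(c) The profile is monotone, and for every $r\ge0$,*
$$\mathbb P_-(\text{at most }r\text{ players never buy})\le\exp(-NE^*+\sigma_1+r\Lambda).$$

*Proof:* See Appendix E. ∎

For regular signals, Theorems 2 and 3 show that $E^*$ is the optimal exponent over monotone equilibria and all $\delta\in(0,1]$. If also $K\le3$, it is the optimal exponent over all equilibria and all $\delta\in(0,1)$. The exponent is unchanged if "all players" is replaced by "all but $o(N)$ players".

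Since $y\ge-\sigma_1$, this equilibrium has $\mathbb P_+(\text{not all buy})\ge e^{-\sigma_1}(1-\alpha)$. By Lemma 2, it also has $\mathbb P_+(\text{all buy})\ge\kappa$.

## VI. Examples

In the model of [1], the optimal exponent is
$$E^*=C=-\tfrac12\log\big(1-(1-2p)^2\big).$$
This is more than twice the exponent $(1-2p)^2/4$ proved there, and equal to the full-information exponent.

Now consider symmetric three-valued signals,
$$Q_+=(a,\,1-a-a',\,a'),\qquad Q_-=(a',\,1-a-a',\,a),\qquad a>a'.$$
Put $\psi=\log\frac{1-a'}{1-a}\in(0,\ell_1)$. Then $(g_1,g_2)=(\ell_1,\psi)$ and $(\sigma_1,\sigma_2)=(\ell_1+\psi,\ell_1)$. The signals are therefore regular, and $E^*$ is attained with $\delta<1$.

**Theorem 4.** *For symmetric three-valued signals, $E^*=D\big((m,1-2m,m)\,\|\,Q_-\big)$, where $m=\max\{m_C,m_0\}$ and*
$$m_C=\frac{\sqrt{aa'}}{1-a-a'+2\sqrt{aa'}},\qquad m_0=\frac{\psi}{\psi+\ell_1}.$$

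*(a) Suppose each player sees two conditionally independent binary signals, each wrong with probability $p$. Then $E^*>C$ for every $p\in(0,1/2)$.*

*(b) Suppose each player privately sees one such signal with probability $\eta\in(0,1)$, and nothing otherwise. Then $E^*/C\to2$ as $p\to0$.*

*Proof:* Here $c_1=(\ell_1,-\psi,-\psi)$ and $c_2=(\ell_1,0,-\ell_1)$. The constraints are $R(1)\ge m_0$ and $R(1)\ge R(3)$. By symmetry, $R_C=(m_C,1-2m_C,m_C)$. If $m_C\ge m_0$, Theorem 1 gives the formula.

Otherwise the first constraint binds, by convexity. Given $R(1)=m_0$, the unconstrained best value of $R(3)$ is $(1-m_0)a/(1-a')$. This is at least $m_0$, because $a'/a\le(1-a)/(1-a')$ implies
$$\frac{m_0}{1-m_0}=\frac{L(a,a')}{L(1-a',1-a)}\le\frac a{1-a'} .$$
So $R(3)=m_0$, which proves the formula.

(a) Here $a=(1-p)^2$, $a'=p^2$ and $R_C=(\frac14,\frac12,\frac14)$. With $\theta=1-2p$, we have $\ell_1=4\operatorname{artanh}\theta$ and $\psi=2\operatorname{artanh}\theta-2\operatorname{artanh}(\theta/3)$. Strict convexity of $\operatorname{artanh}$ on $[0,1)$ gives
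$$\mathbb E_{R_C}c_1=\tfrac14(\ell_1-3\psi)=\tfrac12\big(3\operatorname{artanh}(\theta/3)-\operatorname{artanh}\theta\big)<0 .$$
Now apply Theorem 1.

(b) Here $a=\eta(1-p)$ and $a'=\eta p$, so $C\to-\log(1-\eta)$. Fix $s\in(0,1/2)$ and use Lemma 1 with $\mu=(1-2s,s)$:
$$e^{-E^*}\le a^{1-s}(a')^{s}+e^{-(1-2s)\psi}\big(1-\eta+a^{1-s}(a')^{s}\big)\longrightarrow(1-\eta)^{2-2s}.$$
Letting $s\to0$ gives $\liminf E^*/C\ge2$. Theorem 1 gives the reverse bound. ∎

By part (a), the best equilibrium of $N$ patient players with two signals each has exponentially fewer bad cascades than any $\delta<1$ equilibrium of $2N$ players with one signal each. The convergence in part (b) is slow. For $\eta=1/2$ and $p=0.01$, the formula gives $C\approx0.512$ and $E^*\approx0.538$.

## VII. Conclusions

When all signals are public, a bad product has to pass one test. In our equilibrium it has to pass a test after each type has acted. The exponent $E^*$ measures the cost of passing all of them. Mixing, pooling and history dependence cannot raise it when $\delta<1$, and it never exceeds twice the full-information exponent.

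We have not determined whether $E^*$ is attainable for irregular signals, or with $\delta<1$ when $K\ge4$. Non-monotone equilibria at $\delta=1$ are also outside our results.

## Appendix A: Proof of Lemma 1

If $P_+=P_-$, take $\mu=0$. Otherwise $\mathbb E_{P_+}c_j>0$ for all $j\ge1$, so Slater's condition holds. Lagrange duality gives $\mu\ge0$ satisfying (2) and complementary slackness, with minimizer $R\propto P_-e^{\sum_j\mu_jc_j}$. Weak duality gives the claim about other $\mu$.

Suppose that $\sum_j\mu_j>1$. Let $i$ be the largest index with $s:=\sum_{j\ge i}\mu_j>1$. Then $\mu_i>0$, so $\mathbb E_Rc_i=-b\le0$. Also $\sum_{j>i}\mu_j\le1$, and $\mathbb E_{P_-}[e^{c_j-c_i}\mid X>i]=1$ for $j>i$. The weighted AM–GM inequality gives
$$F:=\mathbb E_{P_-}\big[e^{\sum_{j>i}\mu_j(c_j-c_i)}\,\big|\,X>i\big]\le1 .$$

On the ordered partition $\{1\},\dots,\{i\},\{X>i\}$, the density of $R$ with respect to $P_+$ is proportional to
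$$\exp\Big(\sum_{j<i}\mu_jc_j+(s-1)c_i\Big),$$
multiplied by $F$ on the last cell. This density is nonincreasing, and so is $c_i$. Chebyshev's association inequality gives $\mathbb E_Rc_i\ge\mathbb E_{P_+}c_i>0$, a contradiction.

Finally, weak duality at $b+\Delta$ with the same $\mu$ gives $A(P,b+\Delta)\ge A(P,b)-\Delta\sum_j\mu_j$. This proves (3). ∎

## Appendix B: Proof of Lemma 2

(a) Fix a history of positive probability and the called player. Consider any plan that starts by waiting and then depends on the public history. Let $D_\pm\in[0,\delta]$ be its expected discount factor at purchase given $V=\pm1$, counted from the present turn. By conditional independence, $D_\pm$ does not depend on her type.

For a type with odds $\omega$ on $V=1$, the advantage of buying over this plan is
$$\frac{\omega(1-D_+)-(1-D_-)}{1+\omega}.$$
Suppose buying is optimal at $\omega$. At $\omega'>\omega$ the numerator is at least $(\omega'-\omega)(1-\delta)$ for every plan. So buying is strictly optimal there.

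(b) Let $\tau$ be the purchase time of player $n$, and let $\mathcal G_t$ be her information at turn $t$. Whenever she is called and has not bought, optimality gives
$$\mathbb E[V\mid\mathcal G_t]\le\text{her continuation payoff}\le\mathbb P(\tau<\infty\mid\mathcal G_t).$$
She is called infinitely often. By Lévy's upward theorem, $\mathbb E[V\mid\mathcal G_\infty]\le0$ on $\{\tau=\infty\}$. This event is public, so averaging over her signal gives $y_\infty\le0$ on it.

(c) The first player called can secure $\kappa/2$ by buying at once if $\ell_x>0$ and never buying otherwise. Her equilibrium payoff is $\frac12(\mathbb E_+W-\mathbb E_-W)$, where $W=\delta^\tau\mathbf 1\{\tau<\infty\}\in[0,1]$ is a function of the public history. Hence
$$\kappa\le\mathbb E_+W-\mathbb E_-W\le\mathbb P_+(y_\infty>0)-\mathbb P_-(y_\infty>0).\qquad∎$$

## Appendix C: Proof of Lemma 3

Under the rule, types below some $j$ buy, type $j$ buys with probability $\theta\in(0,1]$, and the others wait. Let $R$ attain $A(P,b)$.

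*Step 1: splitting a type.* If $\theta<1$, split type $j$ into a buying part and a waiting part, in that order. Use the proportions $\theta$ and $1-\theta$ under each of $P_+$, $P_-$ and $R$. Call the results $\hat P$ and $\hat R$. The divergence and the old constraints are unchanged. There is one new censored ratio $\hat c$, and we claim that $\mathbb E_{\hat R}\hat c\ge-b$.

If $j$ is the last type, then $\hat c=c_{j-1}$ and the claim holds. Otherwise let $\bar u,\bar v,\bar\rho$ be the probabilities of $X=j$ given $X\ge j$ under $P_+,P_-,R$. Then $0<\bar v<\bar u<1$. Put
$$\varphi(\theta,\rho)=\theta\rho\log\frac{\bar u}{\bar v}+(1-\theta\rho)\log\frac{1-\theta\bar u}{1-\theta\bar v}.$$
We have
$$\mathbb E_{\hat R}\hat c=\mathbb E_Rc_{j-1}+R(X\ge j)\,\varphi(\theta,\bar\rho),\qquad \mathbb E_Rc_j=\mathbb E_Rc_{j-1}+R(X\ge j)\,\varphi(1,\bar\rho).$$
It therefore suffices to show that $\varphi(\theta,\rho)\ge\min\{0,\varphi(1,\rho)\}$ for all $\rho\in[0,1]$.

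The function $\varphi(\theta,\cdot)$ is affine and increasing. Its zero $\rho_\theta$ satisfies
$$\frac{L(\bar u,\bar v)}{\rho_\theta}=\theta L(\bar u,\bar v)+L(1-\theta\bar u,1-\theta\bar v)\ge L(\bar u,\bar v)+L(1-\bar u,1-\bar v)=\frac{L(\bar u,\bar v)}{\rho_1},$$
by superadditivity. So $\rho_\theta\le\rho_1$, and $\varphi(\theta,\rho)\ge0$ for $\rho\ge\rho_1$. The affine function $\varphi(\theta,\cdot)-\varphi(1,\cdot)$ is nonnegative at $0$ and at $\rho_1$, hence on $[0,\rho_1]$. This proves the claim. If $\theta=1$, simply set $\hat P=P$ and $\hat R=R$.

*Step 2: merging the buyers.* Merge the set $S$ of buying types into a single first type. This gives an ordered experiment $\bar P$ and a law $\bar R$. Put
$$\Delta_\pm=\hat R(S)\,D\big(\hat R(\cdot|S)\,\|\,\hat P_\pm(\cdot|S)\big)\ge0 .$$
By the chain rule, $D(\bar R\|\bar P_-)=A(P,b)-\Delta_-$.

Each constraint of $\bar P$ corresponds to a constraint of $\hat P$. Merging lowers its left side by exactly
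$$\sum_{x\in S}\hat R(x)\log\frac{\hat P_+(x|S)}{\hat P_-(x|S)}=\Delta_--\Delta_+\le\Delta_- .$$
Hence $A(\bar P,b+\Delta_-)\le A(P,b)-\Delta_-$. By (3), $A(\bar P,b)\le A(P,b)$.

*Step 3: conditioning.* Let $R^*$ attain $A(\bar P,b)$. Let $m\in(0,1)$ be its mass on the first type, and let $R'$ be its law conditioned on the other types. Let $\zeta$ be the left side of (4).

The first constraint says that $\zeta\ge0$. The others say that $\zeta+(1-m)\mathbb E_{R'}c'_i\ge0$, where $c'_i$ are the censored ratios of $P'$. Take $b'=\min\{\Lambda,\zeta/(1-m)\}$, so that (4) holds.

We have $A(P',b')\le D(R'\|P'_-)$. Indeed, either $R'$ is feasible, or $b'=\Lambda$ and $A(P',\Lambda)=0$ because $|c'_i|\le\Lambda$. The chain rule
$$D(R^*\|\bar P_-)=d(m\|v)+(1-m)D(R'\|P'_-)$$
now gives (5). ∎

## Appendix D: Proof of Theorem 2

By Lemma 2(a) the equilibrium is monotone. By Lemma 2(b), it suffices to bound $\mathbb P_-(y_\infty>0)$ from below. This probability is at least $\kappa e^{-N\Lambda}$ by Lemma 2(c), so we may assume that $N$ is large. We regard each $P^n$ as an experiment on its support.

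*Step 1: a player who has revealed little.* We claim that every remaining player satisfies
$$A(P^n,0)\le E^*+O(|y^n|).\tag{8}$$
Let $\gamma=Q_+(1)-Q_-(1)>0$. By monotonicity, $w^n$ has the form $(0,\dots,0,1-\theta,1,\dots,1)$.

Suppose first that $w^n=(1-\theta,1,\dots,1)$ with $\theta\le1/2$. Then $y^n\le-\gamma\theta$ and $|\log(P^n_\pm/Q_\pm)|\le2\theta$. The minimizer for $E^*$ shows that $A(P^n,4\theta)\le E^*+2\theta$. By (3), $A(P^n,0)\le E^*+6\theta$.

In all other cases $y^n\le-\gamma/2$, since removing weight from the best remaining type cannot raise $y^n$. Also $A(P^n,0)\le D(P^n_+\|P^n_-)\le\Lambda$. This proves (8).

*Step 2: a head start.* Let $M=N^{3/5}$, and let $T$ be the first time that $y\ge M$. If $\mathbb P_+(T=\infty,\ y_\infty>0)\ge\kappa/2$, then $\mathbb P_-(y_\infty>0)\ge e^{-M}\kappa/2$ and we are done. Otherwise $\mathbb P_+(T<\infty)\ge\kappa/2$, by Lemma 2(c).

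Use limiting values on $\{T=\infty\}$. Optional stopping gives $\mathbb E_+e^{-y^n_T}=1$, so
$$\frac{e^{-\Lambda}}2\,\mathbb E_+\sum_n(y^n_T)^2\le\mathbb E_+\sum_n\big(e^{-y^n_T}-1+y^n_T\big)=\mathbb E_+y_T\le M+\Lambda .$$
By Cauchy–Schwarz, $\mathbb E_+\sum_n|y^n_T|=O(N^{4/5})$. By Markov's inequality there is a constant $\gamma'$ such that
$$G=\Big\{T<\infty,\ \sum_n|y^n_T|\le\gamma'N^{4/5}\Big\}$$
has $\mathbb P_+(G)\ge\kappa/4$. Therefore
$$\mathbb P_-(G)\ge e^{-M-\Lambda}\kappa/4.\tag{9}$$

*Step 3: change of measure.* Fix a history $h\in G$, ending at time $T$. We define a law $\mathbb Q$ on its public continuations. Calls stay uniform. Each player has a credit $b^n$, initially zero.

Suppose a remaining player is called, and her equilibrium probabilities of buying are $u$ and $v$ in the two states. If $u\in\{0,1\}$, then $v=u$ and she acts as in equilibrium. Otherwise apply Lemma 3 to $(P^n,b^n)$. She buys with probability $m$, and her credit becomes $b'$ if she waits. In all cases a buyer's credit is set to zero.

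Fix a finite $t>T$. Consider the potential $\sum_{n\text{ remaining}}A(P^n,b^n)\ge0$. By (5), its expected decrease at each turn is at least the relative entropy of that turn. The chain rule and (8) give, for the laws up to time $t$,
$$D\big(\mathbb Q\,\|\,\mathbb P_-(\cdot|h)\big)\le NE^*+O(N^{4/5}).\tag{10}$$

By (4), each $Z^n=y^n-b^n+2\Lambda$ is a $\mathbb Q$-submartingale with values in $[0,3\Lambda]$. This remains true when each step is conditioned on the identity of the called player. The conditional variance of a step is at most the expected increase of $(Z^n)^2$. So the conditional variances of $Z^n$ sum to at most $9\Lambda^2$ in expectation.

Only one $Z^n$ moves at each turn. The martingale part of $\sum_nZ^n$ therefore has variance at most $9\Lambda^2N$. Since $y_T\ge M$ and credits are nonnegative,
$$y_t\ge M+\sum_n(Z^n_t-Z^n_T).$$
Chebyshev's inequality gives
$$\mathbb Q(y_t<M/2)\le36\Lambda^2N/M^2=O(N^{-1/5}).\tag{11}$$

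Apply data processing to the event $\{y_t\ge M/2\}$. By (10) and (11),
$$-\log\mathbb P_-(y_t\ge M/2\mid h)\le\frac{NE^*+O(N^{4/5})+\log2}{1-O(N^{-1/5})}=NE^*+O(N^{4/5}),$$
uniformly in $t$ and $h$. Since $y_t\to y_\infty$, the same bound holds for the event $\{y_\infty\ge M/2\}$. Averaging over $h\in G$ and using (9) completes the proof. ∎

## Appendix E: Proof of Theorem 3

Fix any history, the called player and her type, and count time from the present turn. Let $\bar V_t$ be her conditional expectation of $V$ along the path on which she always waits. It is a bounded martingale with the same sign as $z$. Each of her strategies is a possibly randomized stopping time $\tau$ on this path, with payoff $\mathbb E[\delta^\tau\bar V_\tau;\tau<\infty]$. Let $\tau^*$ be the prescribed one.

(a) At $\delta=1$ the payoff equals $\mathbb E[\bar V_\infty;\tau<\infty]$, which is at most $\mathbb E[\bar V_\infty^+]$. By Lemma 4, $\bar V_\infty\ge0$ on $\{\tau^*<\infty\}$ and $\bar V_\infty<0$ on $\{\tau^*=\infty\}$. So $\tau^*$ attains this bound.

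(b) For $\delta<1$ it suffices to check one-shot deviations. If she is told to buy, then $\bar V$ is a nonnegative martingale by Lemma 4(a), and buying at once is optimal.

Suppose she is told to wait. Her prescribed payoff is nonnegative and tends to $\mathbb E[\bar V_\infty^+]$ as $\delta\to1$. Waiting is therefore optimal if $\bar V_0\le0$. It is also optimal for $\delta$ near one if $\mathbb P(\tau^*=\infty)>0$, since then $\mathbb E[\bar V_\infty^+]>\bar V_0$. There are finitely many states and types, so it suffices to show that one of these two conditions holds.

Let $H$ be the event that all other remaining players have type $K$. It has positive probability under her beliefs. As she is told to wait, $f<0$. On $H$ nobody else buys and $f$ stays constant. Since $K\le3$, the following cases are exhaustive.

- If $x=K$, she is never told to buy on $H$.
- If $x=K-1$, the game is in the main phase and stays there on $H$. With positive probability, until the state stops changing, she is called only when no other player can be polled. Were she then polled at level $K-1$, all other remaining players would have level $K$. This would give $y+g_{K-1}=f+\sigma_{K-1}<0$, contradicting the polling condition. So she is never told to buy.
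- If $x=1$, the game is in the main phase, she has level 1, and she is not polled. Hence $z=y+g_1<0$.

(c) Every prescribed rule is a threshold rule, so the profile is monotone. Let $S_j=\sum_nc_j(X^n)$, and suppose that at most $r$ players never buy.

Stop the play when the final phase begins or, if it never begins, after the last change of state. At that time $f\ge-\sigma_1-r\Lambda$. In the first case this follows from $f\ge-\sigma_{K-1}$. In the second it follows from $y\ge-\sigma_1$, as at most $r$ players remain. Up to that time every buyer has been recorded at her true type.

Fix $j$. If all these buyers have type at most $j$, then $S_j\ge f$, because $c_j\ge\ell_K$. Otherwise the least level exceeded $j$ during the main phase. At the first such moment, exactly the players of type at most $j$ had bought, and all others had level $j+1$. At that moment $S_j=y\ge-\sigma_1$.

Thus $S_j\ge-\sigma_1-r\Lambda$ for every $j$. Take $\mu$ from Lemma 1 for $A(Q,0)$. Since $\sum_j\mu_j\le1$, Markov's inequality gives
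$$\mathbb P_-\Big(\sum_j\mu_jS_j\ge-\sigma_1-r\Lambda\Big)\le e^{\sigma_1+r\Lambda}\Big(\mathbb E_{Q_-}e^{\sum_j\mu_jc_j}\Big)^N=e^{\sigma_1+r\Lambda-NE^*}.\qquad∎$$
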